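\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Ram}{\operatorname{Ram}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Complexity Dichotomy for Nearest Neighbour Compliance on Hereditary Classes of Quantum Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum device can execute a two-qubit gate only on qubits that are neighbours in its coupling graph. Given a sequence of $m$ gates on $n$ qubits, the nearest neighbour compliance problem (NNCP) asks for the least number of SWAP gates that makes the sequence executable. De Meijer, Gijswijt and Sotirov proved that the NNCP is polynomial time solvable on coupling graphs with $\Omega((n-b)!)$ automorphisms, where $b$ is a constant. In this paper we show that this condition is the exact border of tractability for classes of coupling graphs that are closed under taking connected induced subgraphs: on every such class that violates it, the NNCP is $\mathcal{NP}$-complete. We also sharpen the tractable case, without any closure assumption. For fixed $b\geq 1$, the optimal value can be computed in time $O((m+n)n^{b-1})$ after a polynomial time preprocessing of the graph. For $b\geq4$, the exponent $b-1$ cannot be lowered below $b-3$ unless the Strong Exponential Time Hypothesis fails. Finally, the NNCP on the biclique $K_{M,N}$ is W[1]-hard with parameter $M$.
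\end{abstract}

\section{Introduction}
In the gate model of quantum computation, an algorithm is a sequence of operations that each involve one or two qubits. Algorithms are usually designed as if any two qubits could interact. Many devices support only some of these interactions, and the supported pairs form the coupling graph of the device. A compiler therefore has to move qubits through this graph by means of SWAP gates. Since every additional gate is a source of noise, it should use as few as possible.

The nearest neighbour compliance problem (NNCP) is the exact version of this task. The gates are given in a fixed order, the initial placement of the qubits is free, and the number of SWAP gates is to be minimized. Matsuo and Yamashita~\cite{MY} modelled it as a shortest path problem on the $n!$ placements of $n$ qubits.

The problem is $\mathcal{NP}$-hard when the coupling graph is arbitrary, see Siraichi et al.~\cite{Siraichi}. Indeed, deciding whether zero SWAP gates suffice is the subgraph isomorphism problem. Zhu et al.~\cite{Zhu} prove hardness of circuit mapping on planar bipartite graphs of maximum degree three and on induced subgraphs of grids. Ito et al.~\cite{Ito} prove hardness on paths. They also prove it on stars for a different problem, in which the gates may be executed in any order.

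On the positive side, De Meijer, Gijswijt and Sotirov~\cite{MGS} reduce the shortest path model by its symmetries. For $m$ gates and a coupling graph with edge set $E$ and $\Omega((n-b)!)$ automorphisms, they obtain a linear program with $O(m|E|n^b)$ variables. Hence the NNCP is polynomial time solvable for constant $b$ \cite[Theorem~4.2]{MGS}, and in particular on the biclique $K_{M,N}$ with $M$ fixed \cite[Corollary~4.3]{MGS}. This leaves open whether a weaker form of symmetry would do. Balanced bicliques, double stars and complete graphs without a perfect matching all have superexponentially many automorphisms, but none of them meets the condition. To our knowledge, the complexity of the NNCP on these graphs was not known.

\subsection*{Main results and outline}
We call a class of connected graphs \emph{hereditary} if it is closed under taking connected induced subgraphs. For architectures, this means that a device stays in the class when some of its physical qubits are switched off, as long as the rest is connected.

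Our main result, Theorem~\ref{Thm:Main}, turns the theorem of~\cite{MGS} into a characterization for all hereditary classes. If the graphs in the class have $\Omega((n-b)!)$ automorphisms for some constant $b$, the NNCP is polynomial time solvable. Otherwise it is $\mathcal{NP}$-complete. The same dichotomy holds when the initial placement is prescribed. We make no claim of necessity for classes that are not hereditary.

The proof has a structural part and an algorithmic part. We first show that a hereditary class violating the condition contains one of an explicit list of graph families. This step belongs to the Ramsey theory of hereditary classes, see Scheinerman and Zito~\cite{SZ} and Lozin~\cite{Lozin}. Since coupling graphs must be connected, we also use Furuya's argument for bounding the domination number~\cite{Furuya}. We then prove hardness on each family in the list. For paths we rely on~\cite{Ito}.

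We also improve the theorem of~\cite{MGS} quantitatively, on all classes to which it applies. For fixed $b\geq1$, Theorem~\ref{Thm:Algorithm} computes the optimal value in time $O((m+n)n^{b-1})$, once a largest set of twin vertices has been identified. For $m\geq n$, this is smaller than the above bound on the number of variables by a factor $n|E|$. Under the Strong Exponential Time Hypothesis and for $b\geq4$, the exponent is optimal up to an additive $2$ (Theorem~\ref{Thm:SETH}). On bicliques, the exponent has to grow with $M$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{Thm:W1}).

Section~\ref{Sec:NNCP} defines the problem and two reformulations of it. Section~\ref{Sec:Tractable} treats the tractable case. In Section~\ref{Sec:Structure} we derive the list of unavoidable families, and in Section~\ref{Sec:Hardness} we prove their hardness and deduce the dichotomy. Section~\ref{Sec:Exponent} contains the lower bounds on the exponent.

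\subsection*{Notation}
Graphs are finite, undirected and, unless stated otherwise, simple. A vertex set is \emph{homogeneous} if it is a clique or an independent set. A vertex or set is \emph{complete} (resp.\ \emph{anticomplete}) to a set if all (resp.\ no) edges between them are present. The complement of a graph $H$ is $\overline H$. We let $\Ram(t)$ be the least integer such that every graph with that many vertices has a homogeneous set of size $t$.

We write $[k]:=\{1,\dots,k\}$. For disjoint sets $A$ and $B$, we let $[A,B]:=\{\{p,q\}: p\in A,\ q\in B\}$, and we abbreviate $[\{p\},B]$ to $[p,B]$. Running times refer to the word RAM model.

\section{Nearest neighbour compliance problem}\label{Sec:NNCP}
In this section we recall the NNCP in the terminology of~\cite{MGS} and bring it into a form that is convenient for reductions.

\subsection{Mathematical formulation}
A \emph{coupling graph} is a connected graph $G=(L,E)$ on $n\geq2$ locations. Let $Q$ be a set of $n$ qubits. A \emph{qubit order} is a bijection $\tau:L\to Q$. It defines a copy $G_\tau$ of $G$ on $Q$, with edges $\{\tau(u),\tau(v)\}$ for $\{u,v\}\in E$. A \emph{gate} is a pair of distinct qubits, and $\tau$ \emph{complies} with it if it is an edge of $G_\tau$.

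A \emph{SWAP} exchanges two qubits $p,q$ that are adjacent in $G_\tau$. It replaces $G_\tau$ by its image under the transposition $(p~q)$, so two orders with the same graph $G_\tau$ are interchangeable for all our purposes. Let $J(\tau,\tau')$ be the least number of SWAPs that turns $\tau$ into $\tau'$. Filling the leaves of a spanning tree one at a time shows that $J\leq\binom n2$. Two qubits at distance $d$ can be exchanged by $2d-1$ SWAPs that return all other qubits to their locations.

\begin{definition}[NNCP]
Given a coupling graph and gates $g^1,\dots,g^m$, find qubit orders $\tau^1,\dots,\tau^m$ such that $\tau^k$ complies with $g^k$ for all $k$ and $\sum_{k=1}^{m-1}J(\tau^k,\tau^{k+1})$ is minimal.
\end{definition}

The decision version asks whether the optimal value $\OPT$ is at most a given budget $K$. It is in $\mathcal{NP}$, since $\OPT\leq m\binom n2$. When we speak of the NNCP on a class of graphs, the coupling graph is promised to lie in that class.

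\subsection{Requests and initial orders}
A \emph{request} is a graph $H$ on $Q$, which we identify with its edge set. An order $\tau$ \emph{satisfies} $H$ if $H\subseteq G_\tau$. A \emph{schedule} for a sequence of requests is an initial order followed by a sequence of SWAPs, along which the requests are satisfied one after the other. One order may serve several consecutive requests. The \emph{cost} of the schedule is its number of SWAPs. The NNCP is the case in which every request is a single edge.

General requests can be simulated by repeating gates, a device that is also used in~\cite{Ito,Zhu}.

\begin{lemma}\label{Lem:Requests}
Given a sequence of requests and a budget $K$, replace every request by $K+1$ consecutive copies of the list of its edges. The resulting gate sequence has a schedule of cost at most $K$ if and only if the request sequence has one.
\end{lemma}
\begin{proof}
A schedule for the requests is a schedule for the gates. Conversely, consider a schedule for the gates with at most $K$ SWAPs. For every request, one of its $K+1$ lists is executed without a SWAP between its first and last gate. The order in use at that time satisfies the request.
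\end{proof}

All our budgets are polynomially bounded, so we may describe reductions in terms of requests. In the NNCP \emph{with prescribed initial order}, the schedule has to start at a given order $\tau^0$.

\begin{lemma}\label{Lem:Initial}
The NNCP and the NNCP with prescribed initial order reduce to each other in polynomial time, without changing the coupling graph.
\end{lemma}
\begin{proof}
To enforce $\tau^0$, put the request $G_{\tau^0}$ in front of the gates. An order $\tau$ satisfies it if and only if $G_\tau=G_{\tau^0}$, because both graphs have $|E|$ edges. We may assume $K\leq m\binom n2$ and apply Lemma~\ref{Lem:Requests}.

For the other direction, concatenate $r:=\binom n2+1$ copies of the gate sequence, reversing every second copy, and prescribe any initial order. The new optimum lies between $r\cdot\OPT$ and $r\cdot\OPT+\binom n2$. It is therefore at most $rK+\binom n2$ if and only if $\OPT\leq K$.
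\end{proof}

\section{Coupling graphs with a large twin class}\label{Sec:Tractable}
In Section~\ref{Subsec:Twins} we translate the symmetry condition of~\cite{MGS} into a combinatorial one. In Section~\ref{Subsec:DP} we use it to obtain a faster algorithm.

\subsection{Automorphisms and twins}\label{Subsec:Twins}
Two vertices are \emph{twins} if every other vertex is adjacent to both or to neither of them. Equivalently, their transposition is an automorphism. This is an equivalence relation, and its classes are homogeneous. They can be found in polynomial time by comparing neighbourhoods.

\begin{definition}
We denote by $\beta(G)$ the number of vertices of $G$ outside a largest twin class.
\end{definition}

We need the following consequence of \cite[Theorem~5.2B]{DM}. For fixed $r\geq1$ and sufficiently large $n$, every subgroup of index less than $\binom nr$ in the symmetric group on $n$ points contains all even permutations supported on some set of more than $n-r$ points.

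\begin{lemma}\label{Lem:Aut}
Let $b\geq0$ be a fixed integer. The graphs in a class satisfy $|\Aut(G)|=\Omega((n-b)!)$ if and only if all but finitely many of them satisfy $\beta(G)\leq b$.
\end{lemma}
\begin{proof}
One direction follows from $|\Aut(G)|\geq(n-\beta(G))!$. For the other, the index of $\Aut(G)$ is $O(n^b)$, which is less than $\binom n{b+1}$ for large $n$. Hence $\Aut(G)$ contains the alternating group on a set $T$ with $|T|\geq n-b\geq4$. This group is $2$-transitive on $T$ and fixes all other vertices. Thus $T$ is homogeneous and every other vertex is complete or anticomplete to it. The vertices of $T$ are therefore pairwise twins.
\end{proof}

\subsection{Dynamic programming algorithm}\label{Subsec:DP}
We start from a recursion of the kind used in \cite[Section~4.4]{MGS}. The gain comes from two observations. Only an $O(1/n)$ fraction of the table changes from one gate to the next, and each changed entry can be computed in constant time.

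\begin{theorem}\label{Thm:Algorithm}
Let $b\geq1$ be fixed. Given a coupling graph together with a set $T$ of $n-b$ pairwise twins, the optimal value of the NNCP with $m$ gates can be computed in time $O((m+n)n^{b-1})$.
\end{theorem}
\begin{proof}
Let $W:=L\setminus T$. A \emph{state} is an injection $s:W\to Q$. The state of an order $\tau$ is its restriction to $W$, and it determines $G_\tau$. A SWAP inside $T$ preserves the state, and a SWAP inside $W$ exchanges two of its entries. If $w\in W$ is complete to $T$, then one SWAP can replace $s(w)$ by any qubit not used by $s$. There are no other SWAPs. Let $d$ be the distance between states under these moves, and let $F^k$ be the set of states that comply with $g^k$. Then $\OPT$ is the minimum of $\sum_k d(s^k,s^{k+1})$ over all choices $s^k\in F^k$.

\emph{Distances.} An induced path contains at most two vertices of $T$, so $G$ has diameter at most $b+1$. Any state can be reached from any other by $b$ exchanges of two qubits. Hence $d\leq\delta:=b(2b+1)$. The \emph{pattern} of two states is
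\[
\pi(s',s):=\{(w',w)\in W\times W: s'(w')=s(w)\}.
\]
Renaming the qubits preserves $d$ and acts transitively on the pairs with a given pattern. So $d(s',s)$ depends only on $\pi(s',s)$, and one breadth-first search from a single state yields the distance $d_\pi$ of every pattern $\pi$ that occurs. This search takes time $O(n^b)$, because the replacement moves at a location $w$ form disjoint cliques of states, and each clique has to be scanned only once.

\emph{Recursion.} Put $f^1:=0$ on $F^1$ and
\begin{equation}\label{Eq:DP}
f^{k+1}(s):=\min\{f^k(s')+d(s',s): s'\in F^k\},\qquad s\in F^{k+1}.
\end{equation}
Let $\mu^k$ be the minimum of $f^k$, so that $\OPT=\mu^m$. By the triangle inequality, $|f^k(s)-f^k(s')|\leq d(s,s')$ on $F^k$. Consequently, $f^{k+1}=f^k$ on $F^k\cap F^{k+1}$, and all values of $f^k$ and $f^{k+1}$ lie in $[\mu^k,\mu^k+\delta]$.

A state that uses neither qubit of a gate complies with it if and only if $T$ is a clique. Every state in the symmetric difference of $F^k$ and $F^{k+1}$ therefore uses a qubit of $g^k\cup g^{k+1}$. There are at most $4bn^{b-1}$ such states, and we list them directly.

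\emph{Evaluation.} Besides the table of $f^k$ and the number $\mu^k$, we maintain a counter $c(\sigma,j)$ for every partial map $\sigma$ from $W$ to $Q$ and every residue $j$ modulo $\delta+1$. It counts the states $s'\in F^k$ that extend $\sigma$ and have $f^k(s')\equiv j$. Given $\mu^k$, the residue determines the value. There are $O(n^b)$ counters, and each state contributes to $2^b$ of them.

Fix $s\in F^{k+1}\setminus F^k$. For $\pi\subseteq W\times W$, the condition $\pi(s',s)\supseteq\pi$ is either contradictory or says that $s'$ extends a certain partial map. So the number of $s'\in F^k$ that satisfy it and have a given value is zero or a counter. Inclusion--exclusion over the $2^{b^2}$ subsets of $W\times W$ gives, for every pattern $\pi$ and every value $a$, the number of $s'\in F^k$ with $\pi(s',s)=\pi$ and $f^k(s')=a$. The minimum of $a+d_\pi$ over the nonzero counts is~\eqref{Eq:DP}. This takes constant time.

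After all new values are known, we delete $F^k\setminus F^{k+1}$, insert $F^{k+1}\setminus F^k$ and update the counters. We read off $\mu^{k+1}$ from the counters of the empty map. Initialization takes time $O(n^b)$, and each gate takes time $O(n^{b-1})$.
\end{proof}

\section{Unavoidable coupling graphs}\label{Sec:Structure}
In this section we determine which graphs must occur in a hereditary class on which $\beta$ is unbounded. The families are listed in Section~\ref{Subsec:List}, and Section~\ref{Subsec:Ramsey} shows that the list is complete.

\subsection{The families}\label{Subsec:List}
Table~\ref{Tab:Families} defines the families. The sets $X$ and $Y$ are disjoint, nonempty and homogeneous, and there are no edges other than those described. Dumbbells form one family for each $\ell\geq2$ and each choice of which of $X$ and $Y$ are cliques. Cones form three families.

\begin{table}[ht]
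\centering\small
\begin{tabular}{@{}lp{9.3cm}l@{}}
\toprule
\textbf{Family} & \textbf{Structure} & \textbf{Hardness}\\ \midrule
Path & A path. & \cite{Ito}\\[2pt]
Dumbbell & A path $v_1\dots v_\ell$, with $v_1$ complete to $X$ and $v_\ell$ complete to $Y$. & Prop.~\ref{Prop:Bisection}\\[2pt]
Biclique & Independent sets $X$ and $Y$, complete to each other. & Prop.~\ref{Prop:Bisection}\\[2pt]
Bowtie & Cliques $X$ and $Y$, and a vertex complete to both. & Prop.~\ref{Prop:Bisection}\\[2pt]
Complete split & A clique $X$ complete to an independent set $Y$. & Prop.~\ref{Prop:Cone}\\[2pt]
Cone & A vertex $v$ complete to $X\cup Y$ and a vertex $w$ complete to $X$, where $Y$ is independent. Either $X$ is a clique and $vw$ is an edge, or $X$ is independent and $vw$ is an edge, or $X$ is independent and $vw$ is not an edge. & Prop.~\ref{Prop:Cone}\\[2pt]
Co-star & A clique $X\cup Y$ and a vertex $v$ complete to $X$. & Prop.~\ref{Prop:Costar}\\[2pt]
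Co-matching & A complete graph on at least three vertices, minus $k$ disjoint edges. & Prop.~\ref{Prop:Selection}\\[2pt]
Corona & A clique with $k$ pendant vertices attached to distinct vertices. & Prop.~\ref{Prop:Selection}\\[2pt]
Windmill & $k$ disjoint edges, any number of further vertices, and a centre adjacent to all of these. & Prop.~\ref{Prop:Hub}\\[2pt]
Spider & As a windmill, but the centre is adjacent to exactly one end of each of the $k$ edges. & Prop.~\ref{Prop:Hub}\\
\bottomrule
\end{tabular}
\caption{The unavoidable families of coupling graphs.\label{Tab:Families}}
\end{table}

For $t\geq2$, each family has a \emph{standard member of size $t$}. For paths it has $t$ vertices. For the families defined by $X$ and $Y$ it has $|X|=|Y|=t$. For the last four rows it has $k=t$ and as few vertices as possible. Every member of a family is an induced subgraph of all sufficiently large standard members. Hence a hereditary class contains either the whole family or only finitely many of its standard members.

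We call a coupling graph \emph{$t$-free} if it contains no standard member of size $t$, of any family, as an induced subgraph.

\subsection{Completeness of the list}\label{Subsec:Ramsey}
We show that $\beta$ is bounded on $t$-free graphs. In this subsection, \emph{bounded} means bounded by a function of $t$. The first lemma is a variant of the theorem of Furuya~\cite{Furuya}, and we follow its layer-by-layer proof.

\begin{lemma}\label{Lem:Dominating}
Every $t$-free graph has a dominating set of bounded size that induces a connected subgraph.
\end{lemma}
\begin{proof}
Let $L_0,\dots,L_h$ be the distance layers from some vertex. There is no induced path on $t$ vertices, so $h<t$. For $0\leq i<h$, choose an inclusionwise minimal $S_i\subseteq L_i$ such that every vertex of $L_{i+1}$ has a neighbour in $S_i$. The union of the sets $S_i$ is connected and dominating, and $|S_0|=1$. It suffices to show that $|S_i|<\Ram(\Ram(2t+1))\,|S_{i-1}|$ for $1\leq i<h$.

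Suppose not. Then some $z\in S_{i-1}$ has at least $\Ram(\Ram(2t+1))$ neighbours in $S_i$. By minimality, every $u\in S_i$ has a neighbour $u^*\in L_{i+1}$ with no other neighbour in $S_i$. Two applications of Ramsey's theorem give a set $P\subseteq S_i$ of $2t+1$ neighbours of $z$ such that both $P$ and $P^*:=\{u^*:u\in P\}$ are homogeneous. The edges between $P$ and $P^*$ form a perfect matching, and $z$ is anticomplete to $P^*$.

If both sets are independent, they form a spider with centre $z$. If exactly one is a clique, they form a corona. If both are cliques, write $P=\{u\}\cup P_1\cup P_2$ with $|P_1|=|P_2|=t$. Then $X=P_1$, $v_1=u$, $v_2=u^*$ and $Y=P_2^*$ form a dumbbell. Each case contradicts $t$-freeness.
\end{proof}

\begin{lemma}\label{Lem:TwoSets}
Let $Z$ be a connected dominating set of a $t$-free graph. Let $X$ and $Y$ be disjoint homogeneous sets of size $t+1$ outside $Z$, complete or anticomplete to each other. Suppose that all vertices of $X$ have the same neighbourhood $Z_X$ in $Z$, and all vertices of $Y$ have the same neighbourhood $Z_Y$ in $Z$. Then $X\cup Y$ is homogeneous and $Z_X=Z_Y$.
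\end{lemma}
\begin{proof}
Suppose that $X$ is complete to $Y$. Both sets are cliques, since otherwise they form a biclique or a complete split graph. A vertex in exactly one of $Z_X$ and $Z_Y$ would give a co-star.

Suppose that $X$ is anticomplete to $Y$. The sets $Z_X$ and $Z_Y$ are nonempty. Take a shortest path $v_1\dots v_\ell$ inside $Z$ from $Z_X$ to $Z_Y$. If $\ell\geq2$, it forms a dumbbell with $X$ and $Y$. So $\ell=1$, and $v_1$ is complete to $X\cup Y$. If both sets are cliques, we have a bowtie. If exactly one is a clique, we have a cone with $v=v_1$ and $w$ in that clique. Thus both are independent. A vertex $w$ in exactly one of $Z_X$ and $Z_Y$ would again give a cone with $v=v_1$.
\end{proof}

\begin{theorem}\label{Thm:Unavoidable}
A hereditary class on which $\beta$ is unbounded contains one of the families in Table~\ref{Tab:Families}.
\end{theorem}
\begin{proof}
Suppose that the class contains none of the families. It then excludes some path, and with it all dumbbells with large $\ell$. Only finitely many other families remain, so there is a $t$ such that all graphs in the class are $t$-free. Let $G$ be one of them, and let $Z$ be given by Lemma~\ref{Lem:Dominating}.

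Take a maximal collection of disjoint triples $(u^1_i,u^2_i,u^3_i)$ outside $Z$ such that $u^1_i$ is adjacent to $u^2_i$ and not to $u^3_i$. We claim that its size is bounded. If it is large enough, the pigeonhole principle and Ramsey's theorem with $2^9$ colours give $2t+2$ triples, indexed by $[2t+2]$, with the following properties for all $\alpha,\gamma\in[3]$:
\begin{itemize}
\item the neighbourhood of $u^\alpha_i$ in $Z$ does not depend on $i$;
\item for $i<j$, the adjacency of $u^\alpha_i$ and $u^\gamma_j$ is a constant $\varepsilon_{\alpha\gamma}\in\{0,1\}$.
\end{itemize}
Apply Lemma~\ref{Lem:TwoSets} to $X=\{u^\alpha_i:i\leq t+1\}$ and $Y=\{u^\gamma_j:j>t+1\}$. It gives $\varepsilon_{\alpha\alpha}=\varepsilon_{\alpha\gamma}=\varepsilon_{\gamma\gamma}$ for all $\alpha,\gamma$, and it shows that all vertices of these triples have the same neighbourhood in $Z$. If the common value of the constants is $1$, the vertices $u^1_i,u^3_i$ induce a co-matching. If it is $0$, the vertices $u^1_i,u^2_i$ and a neighbour in $Z$ induce a windmill. Both contradict $t$-freeness, which proves the claim.

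Add all triples of the collection to $Z$. This gives a connected dominating set $Z'$ of bounded size. By maximality, no vertex of $G-Z'$ has both a neighbour and a non-neighbour in $G-Z'$, so $L\setminus Z'$ is homogeneous. Partition it according to the neighbourhoods in $Z'$. Each part consists of pairwise twins. By Lemma~\ref{Lem:TwoSets}, at most one part has more than $t$ vertices. Hence $\beta(G)\leq|Z'|+2^{|Z'|}t$, which is bounded.
\end{proof}

\section{Hardness on special coupling graphs}\label{Sec:Hardness}
In all our reductions, a qubit order encodes a candidate solution of the source problem. The difficulty is to prevent the schedule from changing that solution while it is being checked. In Section~\ref{Subsec:Blocks} we make such changes too expensive. In Section~\ref{Subsec:Tests} we make every SWAP of the budget necessary for another purpose. Section~\ref{Subsec:Dichotomy} combines the results.

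\subsection{Reductions with blocks of qubits}\label{Subsec:Blocks}
As in the proof for paths in~\cite{Ito}, we represent each vertex of the source instance by a large block of qubits. Given a schedule, we say that a qubit \emph{rests} in a set of locations if it starts there and takes part in no SWAP.

\begin{proposition}\label{Prop:Bisection}
The NNCP is $\mathcal{NP}$-hard on bicliques, on bowties and on each family of dumbbells.
\end{proposition}
\begin{proof}
We first describe the three cases in a common way. The locations are $X\cup Y\cup\{v_1,\dots,v_\ell\}$, where $v_1\dots v_\ell$ is a path. There is a set $P$ of $h$ distinguished qubits, called \emph{heads}, and a function $\phi$ on the locations with $\phi(v_i)=i$.
\begin{itemize}
\item For a dumbbell, $h=1$. We put $\phi=1$ on $X$ and $\phi=\ell$ on $Y$.
\item For a biclique, $\ell=2$ and $h=1$, and the sides are $X\cup\{v_2\}$ and $Y\cup\{v_1\}$. We put $\phi=2$ on $X$ and $\phi=1$ on $Y$.
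\item For a bowtie, $\ell=3$ and $h=2$, and the maximal cliques are $X\cup\{v_1,v_2\}$ and $Y\cup\{v_2,v_3\}$. We put $\phi=1$ on $X$ and $\phi=3$ on $Y$.
\end{itemize}
Let $\Phi$ be the sum of $\phi$ over the locations of the heads. Since $\phi$ changes by at most one along an edge, a SWAP changes $\Phi$ by at most one. Put $\Phi_0:=1$ if $h=1$ and $\Phi_0:=3$ if $h=2$. In all three cases,
\begin{equation}\label{Eq:Potential}
\begin{aligned}
&\Phi\leq\Phi_0 &&\text{if all heads are adjacent to a location in $X$,}\\
&\Phi\geq\Phi_0+\ell-1 &&\text{if all heads are adjacent to a location in $Y$.}
\end{aligned}
\end{equation}

We reduce from minimum bisection~\cite{GJS}. Given a graph $I$ on $[\nu]$, with $\nu$ even, and an integer $\kappa\leq\nu^2$, it asks for a partition into two equal parts with at most $\kappa$ crossing edges. Join every two vertices by four parallel edges if they are adjacent in $I$, and by two otherwise. This multigraph has a closed Euler tour $i_0,i_1,\dots,i_s$. A bisection with $\kappa'$ crossing edges in $I$ is crossed exactly $\nu^2/2+2\kappa'$ times by the tour. Let
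\[
K:=(\ell-1)(\nu^2/2+2\kappa),\qquad R:=2K+\ell+1,\qquad |X|=|Y|=\nu R/2.
\]
The qubits are the heads, $\ell-h$ idle qubits, and blocks $B_1,\dots,B_\nu$ of size $R$. The requests are $[P,B_{i_0}],\dots,[P,B_{i_s}]$.

Suppose that a suitable bisection exists. Put the blocks of one part on $X$ and the other blocks on $Y$. To serve a block on $X$ we place the heads on the first $h$ vertices of the path, and for a block on $Y$ we use the last $h$ vertices. Passing between these positions takes $\ell-1$ SWAPs within the path. The cost is thus at most $K$.

Conversely, take a schedule of cost at most $K$. All but at most $2K+\ell<R$ qubits rest in $X\cup Y$, so every block has such a qubit. Every block is requested, so by~\eqref{Eq:Potential} no block has resting qubits in both $X$ and $Y$. This assigns each block to $X$ or $Y$. If $X$ received more than $\nu/2$ blocks, then at least $(\nu/2+1)R-(2K+\ell)>|X|$ qubits would rest in it. The same holds for $Y$, so we have a bisection. By~\eqref{Eq:Potential}, each crossing of the tour costs at least $\ell-1$ SWAPs. Hence at most $\kappa$ edges of $I$ cross.
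\end{proof}

\begin{proposition}\label{Prop:Cone}
The NNCP is $\mathcal{NP}$-hard on complete split graphs and on each family of cones.
\end{proposition}
\begin{proof}
We reduce from vertex cover~\cite{Karp}, with a graph $I$ on $[\nu]$ that has $s$ edges and a bound $1\leq\kappa<\nu$. The case of complete split graphs is folklore. If $|X|=\kappa$ and $|Y|=\nu-\kappa$, then the edges of $I$ can be executed without any SWAP if and only if $I$ has a vertex cover of size $\kappa$.

For cones, let $K:=3s$, $R:=2K+3$, $|X|=\kappa R$ and $|Y|=(\nu-\kappa)R$. The qubits are two heads $p,p'$ and blocks $B_1,\dots,B_\nu$ of size $R$. For every edge $ij$ of $I$ there is a request $[p,B_i]\cup[p',B_j]$.

Given a cover of size $\kappa$, put its blocks on $X$, the other blocks on $Y$, and the heads on $v$ and $w$. To serve a request, we place on $w$ a head whose block lies on $X$. Exchanging the heads takes at most three SWAPs, so the cost is at most $K$.

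Conversely, take a schedule of cost at most $K$. Let $C$ be the set of all $i$ such that no qubit of $B_i$ rests in $Y$. If an edge had no end in $C$, its request would need both heads on $v$, the only neighbour of $Y$. So $C$ is a vertex cover. At least $|C|R-(2K+2)>(|C|-1)R$ qubits rest in $X$, which gives $|C|\leq\kappa$.
\end{proof}

\subsection{Reductions with a tight budget}\label{Subsec:Tests}
Two requests that cannot be satisfied simultaneously force a SWAP. Ping et al.~\cite{Ping} use this fact to construct benchmarks with known optimum. We use it to keep an order fixed while it is examined.

Fix a request $H^0$, and call the orders that satisfy it \emph{home orders}. Let $H^1,\dots,H^s$ be further requests, called \emph{tests}. A home order \emph{passes} a test if a single SWAP turns it into an order that satisfies the test.

\begin{lemma}\label{Lem:Tests}
Assume that
\begin{enumerate}
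\item[(i)] no home order satisfies a test;
\item[(ii)] if $\rho$ satisfies a test, then all home orders $\tau$ with $J(\tau,\rho)=1$ have the same graph $G_\tau$.
\end{enumerate}
Then $H^0,H^1,H^0,H^2,\dots,H^0,H^s,H^0$ has a schedule of cost at most $2s$ if and only if some home order passes all tests. Both assumptions hold if there are a qubit $z$ and a location $v$ such that $z$ is on $v$ in every home order and in no order that satisfies a test.
\end{lemma}
\begin{proof}
If a home order passes all tests, we perform and undo one SWAP per test. Conversely, by (i), a schedule of cost at most $2s$ has exactly one SWAP between any two consecutive requests. By (ii), the home orders that serve the copies of $H^0$ all have the same graph $G_\tau$. Whether a test is passed depends only on this graph, so each of them passes all tests.

In the situation of the last statement, (i) is immediate. Moreover, the only SWAP that can lead from $\rho$ to a home order is the exchange of $z$ and $\rho(v)$, which gives (ii).
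\end{proof}

On dense coupling graphs we specify a request $H$ by its complement. An order $\tau$ satisfies $H$ if and only if $\overline{G_\tau}\subseteq\overline H$. The next reduction has a parameter $k$ that will be needed in Section~\ref{Sec:Exponent}. It uses the standard technique of splitting the variables into groups and listing their assignments, see, e.g.,~\cite{PW}.

\begin{proposition}\label{Prop:Costar}
Let a CNF formula have $\nu$ variables, let $s$ be its total number of variables and clauses, and let $2\leq k\leq\nu$. Its satisfiability reduces, in time $s^{O(1)}n^2$, to the NNCP on a co-star with $|Y|=k$, $n=O(k2^{\nu/k})$ and $m=O(s^2n^2)$. In particular, the NNCP is $\mathcal{NP}$-hard on co-stars.
\end{proposition}
\begin{proof}
Split the variables into $k$ nonempty groups of size at most $\lceil\nu/k\rceil$. Let $A_i$ contain one qubit for each truth assignment to group $i$, and let $A:=\bigcup_iA_i$. The remaining qubits are $z,p_1,\dots,p_k$. The graph $\overline{G_\tau}$ is the star with centre $\tau(v)$ and leaves $\tau(Y)$.

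Let $\overline{H^0}:=[z,A]$. Since $k\geq2$, the home orders are those with $\tau(v)=z$ and $S:=\tau(Y)\subseteq A$. Every $k$-subset $S$ of $A$ occurs in this way. For sets $U_1,\dots,U_k\subseteq A$, consider the test $H$ with
\[
\overline H:=\bigcup_{i=1}^k\,[p_i,\,A\setminus U_i].
\]
As $z$ is isolated in $\overline H$, it is not on $v$ in an order that satisfies $H$. So Lemma~\ref{Lem:Tests} applies. A SWAP that removes $z$ from $v$ leaves $S$ on $Y$, and it can bring any $p_i$ to $v$. No other qubit is joined to $S$ in $\overline H$. Hence the test is passed if and only if $S\cap U_i=\emptyset$ for some $i$.

For every variable, we use the test in which $U_1$ consists of the assignments to its group that make it true, and $U_2=\dots=U_k$ of those that make it false. All these tests are passed if and only if $S$ has at most one element in each $A_i$. Since $|S|=k$, this means that $S$ is a truth assignment to all variables. For every clause, we use the test in which $U_i$ consists of the assignments in $A_i$ that make no literal of the clause true. A truth assignment $S$ passes it if and only if it satisfies the clause.

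There are $s$ tests, so Lemma~\ref{Lem:Requests} yields at most $(2s+1)^2n^2$ gates. For $k=\nu$ the reduction is polynomial.
\end{proof}

\begin{proposition}\label{Prop:Selection}
The NNCP is $\mathcal{NP}$-hard on co-matchings and on coronas.
\end{proposition}
\begin{proof}
We use the following problem. We are given disjoint nonempty sets $A_1,\dots,A_k$ with $k\geq3$, and implications $x\Rightarrow y$ between elements of different sets. We ask for a \emph{selection} $x_1\in A_1,\dots,x_k\in A_k$ such that, for every implication, $y$ is selected whenever $x$ is. This problem is $\mathcal{NP}$-hard by a reduction from satisfiability. Take a set with the two literals of each variable and a set with the literal occurrences of each clause, and let each occurrence imply its literal.

In both cases the qubits are $p_1,\dots,p_k$ and the elements of $A:=\bigcup_iA_i$. There is one test for every implication $x\Rightarrow y$. Below, we let $x\in A_i$ and $y\in A_j$.

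\emph{Co-matchings.} Let $G$ be the complete graph on $k+|A|$ vertices minus $k$ disjoint edges, and let $\overline{H^0}:=\bigcup_r[p_r,A_r]$. An order $\tau$ is a home order if and only if $\overline{G_\tau}$ consists of the pairs $\{p_r,x_r\}$ of a selection. To obtain the complement of the test, remove $[p_i,A_i]$ and $[p_j,A_j]$ from $\overline{H^0}$. Then add $\{p_i,p_j\}$ and all pairs $\{x',y'\}$ with $x'\in A_i$ and $y'\in A_j$ such that $x'\neq x$ or $y'=y$.

The non-edges $\{p_i,x_i\}$ and $\{p_j,x_j\}$ of a home order both violate the test. This gives (i), and it shows that a successful SWAP involves one qubit from each of these pairs. Such a SWAP replaces them either by $\{p_i,x_j\}$ and $\{p_j,x_i\}$, which violate the test, or by $\{p_i,p_j\}$ and $\{x_i,x_j\}$. The second outcome is attained by exchanging the adjacent qubits $p_i$ and $x_j$. It satisfies the test if and only if the implication holds. The selected elements are those elements of $A$ that lie in a non-edge of the resulting order, which gives (ii).

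\emph{Coronas.} Let $G$ be a clique of size $|A|$ with $k$ pendant vertices. Let $H^0$ consist of all pairs $\{p_r,p_{r'}\}$ and all stars $[p_r,A_r]$. In a home order, every $p_r$ lies on the clique. A pendant location therefore holds an element of some $A_r$, and its neighbour holds $p_r$. Distinct pendant locations have distinct neighbours, so the pendant qubits form a selection $x_1,\dots,x_k$. Every selection arises in this way, and it determines $G_\tau$. The test is
\[
[p_i,A_j]\cup\bigl\{\{p_i,x\},\{p_j,y\}\bigr\}.
\]
In a home order, $x_j$ is adjacent only to $p_j$. This gives (i), and it leaves only two SWAPs that make $p_i$ adjacent to $x_j$.
\begin{itemize}
\item Exchange $p_j$ and $x_j$. Then $A_j$ lies on the clique, $\{p_i,x\}$ is still an edge, and $p_j$ is adjacent only to $x_j$. The test is satisfied if and only if $y=x_j$.
\item Exchange $p_i$ and $p_j$. Then $p_i$ is adjacent to all of $A_j$. The test is satisfied if and only if $x\neq x_i$ and $y\neq x_j$.
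\end{itemize}
Hence the test is passed if and only if the implication holds. After either SWAP, the selection is recovered by one rule: at each pendant location, take its qubit if that lies in $A$, and otherwise take the qubit of its neighbour. This gives (ii).

In both cases the claim follows from Lemma~\ref{Lem:Tests}.
\end{proof}

\begin{proposition}\label{Prop:Hub}
The NNCP is $\mathcal{NP}$-hard on windmills and on spiders.
\end{proposition}
\begin{proof}
We reduce from vertex cover, with a graph $I=(V_I,E_I)$ that has at least one edge and a bound $\kappa\leq|V_I|$. The qubits are
\begin{itemize}
\item a qubit $z$, and a qubit $p_e$ for every $e\in E_I$;
\item a qubit $x_{u,e}$ for every $e\in E_I$ and $u\in e$;
\item qubits $q_{u,r}$ and $y_{u,r}$ for every $u\in V_I$ and $r\in[\deg(u)+1]$.
\end{itemize}
We call $\{p_e,x_{u,e}\}$ an \emph{edge pair} of $u$, and $\{q_{u,r},y_{u,r}\}$ a \emph{cover pair} of $u$. Thus $u$ has $\deg(u)$ edge pairs and $\deg(u)+1$ cover pairs. Let $k:=2|E_I|+\kappa$. There are at least $2k+1$ qubits, so there is a windmill (resp.\ spider) $G$ with this $k$ and with one location per qubit. Let $c$ be its centre.

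The request $H^0$ joins $z$ to all qubits $p_e$ and $q_{u,r}$. Only $c$ has degree greater than two, so $z$ is on $c$ in every home order. For every $u$, every edge pair of $u$ and every cover pair of $u$, there is a test consisting of the path
\[
x_{u,e},\ p_e,\ q_{u,r},\ y_{u,r}.
\]
Since $G-c$ has maximum degree one, an order that satisfies this test has $p_e$ or $q_{u,r}$ on $c$. So Lemma~\ref{Lem:Tests} applies.

Suppose that a home order $\tau$ passes all tests, and let $\mathcal M$ be the matching formed by the $k$ edges of $G_\tau-z$. If a test is passed by exchanging $z$ with $p_e$, then its cover pair is not moved and must belong to $\mathcal M$. If it is passed by exchanging $z$ with $q_{u,r}$, then its edge pair belongs to $\mathcal M$. Hence, for every $u$, the matching contains all cover pairs or all edge pairs of $u$. Let $C$ be the set of vertices with all their cover pairs in $\mathcal M$. Two edge pairs with the same $p_e$ cannot both be in $\mathcal M$, so $C$ is a vertex cover. Moreover, $k\geq\sum_u\deg(u)+|C|$, which gives $|C|\leq\kappa$.

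Conversely, let $C$ be a vertex cover of size exactly $\kappa$. The cover pairs of the vertices in $C$ and the edge pairs of the other vertices are $k$ disjoint pairs. Place them on the edges of $G-c$, each with its qubit $p_e$ or $q_{u,r}$ on a neighbour of $c$. Place $z$ on $c$ and all other qubits on the remaining locations, which are neighbours of $c$. This is a home order. If $u\in C$, then every $x_{u,e}$ is on a neighbour of $c$, and each test of $u$ is passed by exchanging $z$ with $p_e$. If $u\notin C$, then every $y_{u,r}$ is on a neighbour of $c$, and each test of $u$ is passed by exchanging $z$ with $q_{u,r}$.
\end{proof}

\subsection{The dichotomy}\label{Subsec:Dichotomy}
The remaining family is that of paths. Ito et al.\ \cite[Theorem~1]{Ito} prove that minimizing the number of SWAPs is $\mathcal{NP}$-hard when the coupling graph is a path, the gates are totally ordered and the initial order is prescribed. By Lemma~\ref{Lem:Initial}, the NNCP is $\mathcal{NP}$-hard on paths. We arrive at our main result.

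\begin{theorem}\label{Thm:Main}
Let $\mathcal C$ be a class of coupling graphs that is closed under taking connected induced subgraphs. The following statements are equivalent:
\begin{enumerate}
\item[(a)] there is a constant $b$ such that $|\Aut(G)|=\Omega((n-b)!)$ for $G\in\mathcal C$;
\item[(b)] $\beta$ is bounded on $\mathcal C$;
\item[(c)] $\mathcal C$ contains none of the families in Table~\ref{Tab:Families}.
\end{enumerate}
If they hold, the NNCP on $\mathcal C$ is polynomial time solvable. Otherwise its decision version is $\mathcal{NP}$-complete. The same is true for the NNCP with prescribed initial order.
\end{theorem}
\begin{proof}
Lemma~\ref{Lem:Aut} shows that (a) and (b) are equivalent. Theorem~\ref{Thm:Unavoidable} shows that (c) implies (b). For $t\geq4$, every standard member of size $t$ has $\beta\geq t-1$, so (b) implies (c).

If the statements hold, the problem is polynomial time solvable by \cite[Theorem~4.2]{MGS}, or by Theorem~\ref{Thm:Algorithm}. Otherwise $\mathcal C$ contains a family from Table~\ref{Tab:Families}. Hardness then follows from the result on paths or from one of Propositions~\ref{Prop:Bisection}, \ref{Prop:Cone}, \ref{Prop:Costar}, \ref{Prop:Selection} and~\ref{Prop:Hub}. Lemma~\ref{Lem:Initial} transfers both conclusions to a prescribed initial order.
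\end{proof}

\section{Lower bounds on the exponent}\label{Sec:Exponent}
In this section we return to the tractable case and show that the dependence on $b$ in Theorem~\ref{Thm:Algorithm} is essentially unavoidable under standard assumptions.

\subsection{Coupling graphs with a large twin class}
The Strong Exponential Time Hypothesis (SETH)~\cite{IP} states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability of formulas with $\nu$ variables can be decided in time $O(2^{(1-\eta)\nu})$.

\begin{theorem}\label{Thm:SETH}
Assume SETH, and fix $b\geq4$ and $\varepsilon>0$. Then the NNCP on coupling graphs with $\beta\leq b$ cannot be decided in time $O((m+n)n^{b-3-\varepsilon})$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\leq1$. Apply Proposition~\ref{Prop:Costar} with $k=b-1$. The vertices of $X$ are pairwise twins, so the co-star has $\beta\leq k+1=b$. We have $n=O(2^{\nu/k})$ and $m=O(s^2n^2)$. An algorithm with the stated running time would therefore decide satisfiability in time
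\[
s^{O(1)}\bigl(n^2+n^{b-1-\varepsilon}\bigr)=s^{O(1)}\,2^{(1-\varepsilon/k)\nu}.
\]
For fixed clause width, $s$ is polynomial in $\nu$. This contradicts SETH.
\end{proof}

\subsection{Bicliques}
The small side of the biclique in Proposition~\ref{Prop:Bisection} grows with the source instance. The next reduction avoids this.

\begin{theorem}\label{Thm:W1}
The NNCP on bicliques $K_{M,N}$ is W[1]-hard with parameter $M$.
\end{theorem}
\begin{proof}
We reduce from the W[1]-hard clique problem~\cite{DF}. Let $I$ be a graph on $[\nu]$ with edges $e_1,\dots,e_s$, and let $k$ be the size of the desired clique. We may assume $2\leq k\leq\nu$ and $s\geq\binom k2$. Put $R:=8k+4$ and $M:=kR+1$. The qubits are $p$, $p'$, blocks $B_1,\dots,B_\nu$ of size $R$, and a block $B_0$ of size $M+1$. The biclique has a small side of size $M$ and a large side of size $\nu R+3$.

For $0\leq u\leq\nu$, let $H(u):=[p,B_u\cup\{p'\}]$. The requests come in $s$ rounds. If $e_r=uv$, then round $r$ consists of $H(0),H(u),H(v),H(0)$, followed by $H(w),H(0)$ for every other $w\in[\nu]$. The budget is $K:=2ks-2\binom k2$.

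Given a clique of size $k$, keep its blocks on the small side and exchange $p$ with $p'$ whenever necessary. A round costs $2k-2$ if its edge lies in the clique, and $2k$ otherwise. The total is $K$.

Conversely, take a schedule of cost at most $K$. When $H(0)$ is served, the small side holds $p$ and exactly $kR$ qubits of $B_1\cup\dots\cup B_\nu$. Let $S_r$ be the set of all $u\in[\nu]$ such that $p$ is on the large side when $H(u)$ is served in round $r$. At that time, $B_u$ lies entirely on the small side if $u\in S_r$, and entirely on the large side otherwise. Define
\[
c:=\sum_{r=2}^s|S_r\setminus S_{r-1}|,\qquad d:=\sum_{r=1}^s\max\{0,\,k-|S_r|\},
\]
and let $\Lambda$ be the total number of side changes of qubits in $B_1\cup\dots\cup B_\nu$. If $u\in S_r\setminus S_{r-1}$, then all of $B_u$ changes side between two consecutive requests $H(u)$. Hence $\Lambda\geq Rc$. At the start of round $r$, at least $(k-|S_r|)R$ qubits on the small side belong to blocks outside $S_r$, and they change side during the round. Hence $\Lambda\geq Rd$. Together, $\Lambda/2\geq(2k+1)(c+d)$.

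Call round $r$ \emph{good} if $|S_r|\leq k$ and $e_r\subseteq S_r$, and let $g$ be the number of good rounds. The set of the first good round contains at most $\binom k2$ pairs. If $r'<r$ are consecutive good rounds, then $S_r$ contains at most $k|S_r\setminus S_{r'}|$ pairs that are not contained in $S_{r'}$. Since the edges $e_r$ are distinct, $g\leq\binom k2+kc$.

In round $r$, each of $p$ and $p'$ changes side at least $2|S_r|-2$ times if $e_r\subseteq S_r$, and at least $2|S_r|$ times otherwise. Summed over all rounds, this is at least $2ks-2d-2g$. Every SWAP causes exactly two side changes, so
\[
K\;\geq\;2ks-2d-2g+(2k+1)(c+d)\;\geq\;K+c+(2k-1)d .
\]
Thus $c=d=0$, and the first inequality gives $g\geq\binom k2$. The sets $S_r$ now form a decreasing chain and have at least $k$ elements each. So all good rounds have the same set of $k$ vertices. This set contains $\binom k2$ edges and is a clique.
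\end{proof}

\section{Conclusions}
We have classified the complexity of the NNCP on all hereditary classes of coupling graphs. Unless $\mathcal P=\mathcal{NP}$, the tractable hereditary classes are exactly those covered by the symmetry reduction of~\cite{MGS}, see Theorem~\ref{Thm:Main}. They are the classes in which all but a bounded number $b$ of locations are twins. For such graphs, Theorem~\ref{Thm:Algorithm} gives the running time $O((m+n)n^{b-1})$. Under SETH and for $b\geq4$, Theorem~\ref{Thm:SETH} shows that the best possible exponent lies between $b-3$ and $b-1$.

Two questions remain open. The first is to close this gap. The second is whether the symmetry condition is also necessary for classes that are not hereditary. When $\beta$ grows very slowly, the problem is solvable in quasi-polynomial time, so an answer would presumably need an assumption stronger than $\mathcal P\neq\mathcal{NP}$.

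{\footnotesize
\begin{thebibliography}{99}
\bibitem{DM} J.D. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{DF} R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoret. Comput. Sci.}, 141:109--131, 1995.
\bibitem{Furuya} M. Furuya. Forbidden subgraphs for constant domination number. arXiv:1803.03913, 2018.
\bibitem{GJS} M.R. Garey, D.S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1:237--267, 1976.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62:367--375, 2001.
\bibitem{Ito} T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi and Y. Okamoto. Algorithmic theory of qubit routing. In \emph{Proc. WADS}, 2023. arXiv:2305.02059.
\bibitem{Karp} R.M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.
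\bibitem{Lozin} V. Lozin. Graph parameters, Ramsey theory and the speed of hereditary properties. arXiv:1608.07727, 2016.
\bibitem{MY} A. Matsuo and S. Yamashita. Changing the gate order for optimal LNN conversion. In \emph{Proc. Reversible Computation}, 2011.
\bibitem{MGS} F. de Meijer, D. Gijswijt and R. Sotirov. Exploiting symmetries in optimal quantum circuit design. arXiv:2401.08262, 2024.
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. In \emph{Proc. SODA}, 2010.
\bibitem{Ping} S. Ping, W.-H. Lin, D.B. Tan and J. Cong. Assessing quantum layout synthesis tools via known optimal-SWAP cost benchmarks. arXiv:2502.08839, 2025.
\bibitem{SZ} E.R. Scheinerman and J. Zito. On the size of hereditary classes of graphs. \emph{J. Combin. Theory Ser. B}, 61:16--39, 1994.
\bibitem{Siraichi} M.Y. Siraichi, V.F. dos Santos, C. Collange and F.M.Q. Pereira. Qubit allocation. In \emph{Proc. CGO}, 2018.
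\bibitem{Zhu} P. Zhu, S. Zheng, L. Wei, X. Cheng, Z. Guan and S. Feng. The complexity of quantum circuit mapping with fixed parameters. arXiv:2207.08438, 2022.
\end{thebibliography}
}

\end{document}
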